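# Finite Destabilizers and the Dynamic S-Procedure for Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exponentially stable discrete-time switched linear system, whose modes follow the walks in a finite strongly connected graph, in feedback with one repeated scalar time-invariant dynamic uncertainty. If the graph is aperiodic, we prove that the stability margin certified by the dynamic S-procedure is matched by finite counterexamples. For every larger norm bound, some finite impulse response uncertainty and some periodic switching sequence produce an exponentially growing trajectory. Hence stability of each individual periodic loop, with no uniformity assumed, forces feasibility of linear matrix inequalities at every smaller bound. The result rests on a spectral radius formula of Berger–Wang type. Aperiodicity is necessary: every other strongly connected graph carries a plant with an infinite margin for which the test certifies only a finite one.

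## 1. Introduction

The S-procedure turns robustness questions into linear matrix inequalities (LMIs), and one would like to know what follows if these inequalities fail. For a linear time-invariant (LTI) plant and one repeated scalar LTI uncertainty the answer is classical. Frequency-dependent scalings are lossless, and beyond the certified margin there is a destabilizing uncertainty (Packard and Doyle, 1993).

Building on Scherer and Veenman (2018), Holicki and Scherer (2022) constructed the corresponding integral quadratic constraints (IQCs) entirely in the time domain. Their motivation was that this dynamic S-procedure then extends to time-varying and hybrid plants. They did not examine how conservative it is for such plants.

The classical converse results enlarge the uncertainty. They let it vary arbitrarily in time (Megretski and Treil, 1993; Shamma, 1994), vary slowly (Poolla and Tikku, 1995), or take operator values (Bercovici et al., 1990). For periodic plants, dynamic scalings are exact for slowly varying uncertainties, whereas LTI uncertainties lead to a structured singular value problem (Dullerud and Glover, 1993, 1996). The converse IQC theorems of Khong and Kao (2021) concern LTI plants and a prescribed multiplier.

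There is a second difficulty. LTI uncertainties of arbitrary order form a noncompact set, so a sequence of loops with unbounded gains need not contain an unstable one. For finitely many matrices, the analogous gap between norms and eigenvalues is closed by the theorem of Berger and Wang (1992). That theorem fails for general Hilbert space operators (Gurvits, 1995).

In this paper we resolve both difficulties for stable discrete-time switched systems with one repeated scalar uncertainty. If the switching graph is aperiodic, then beyond the margin certified by the dynamic S-procedure there is a *finite-dimensional periodic loop with an unstable Floquet multiplier*. The uncertainty in this loop is scalar, real, causal and time-invariant. We are not aware of an earlier result of this kind. We also show that aperiodicity is exactly the condition under which the test is lossless for all plants on the graph.

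*Outline.* Section 2 introduces the margins and the LMIs, and Section 3 states the main result. Section 4 treats quadratic stability, graphs that are not aperiodic, and LMI regions. An example and conclusions follow in Sections 5 and 6. The longer proofs are in the appendix.

*Notation.* We write $\mathbb T$ for the unit circle, $\mathbb D$ for the open unit disk and $\rho$ for the spectral radius. Signals are complex sequences on $\mathbb Z$, and $\hat w(\zeta)=\sum_t w(t)\zeta^t$, so that $\zeta$ is the unit delay. A scalar filter $\delta(\zeta)=\sum_t\delta_t\zeta^t$ is identified with its convolution operator, and $\|\delta\|_\infty$ is its maximal modulus on $\mathbb T$. We put $\sigma^s:=\sigma(\cdot+s)$. In quadratic expressions, $(\bullet)$ repeats the right factor.

## 2. Preliminaries

Fix a finite strongly connected directed graph with at least one edge. Let $\Sigma$ be the compact set of its two-sided infinite walks. The graph is *aperiodic* if its cycle lengths have greatest common divisor one. In that case there is an $n_0$ such that any two nodes are joined by walks of every length $n\ge n_0$. Examples are arbitrary switching, minimum dwell-time constraints, and sampling intervals ranging over at least two consecutive integers.

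For real matrices attached to the nodes and $\sigma\in\Sigma$, consider

$$
\begin{pmatrix}x(t+1)\\ z(t)\end{pmatrix}=
\begin{pmatrix}A_{\sigma(t)}&B_{\sigma(t)}\\ C_{\sigma(t)}&D_{\sigma(t)}\end{pmatrix}
\begin{pmatrix}x(t)\\ w(t)\end{pmatrix},\qquad w=(\delta I_k)z. \tag{1}
$$

The uncertainty $\delta$ is real rational without poles in $\overline{\mathbb D}$. Throughout we assume nominal stability: $\|A_{\sigma(t)}\cdots A_{\sigma(1)}\|\le K\lambda^t$ for some $K$, some $\lambda<1$ and all $\sigma\in\Sigma$, $t\geq1$.

**Definition 1.** The loop (1) is *stable for* $\delta$ if it is well-posed and its state, including that of a minimal realization of $\delta I_k$, decays exponentially, uniformly in $\sigma$. The *margin* $r_{\rm s}$ is the supremum of all $r$ such that (1) is stable for every $\delta$ with $\|\delta\|_\infty\le r$.

A *finite destabilizer* consists of a real polynomial $\delta$ with $\delta(0)=0$ and a periodic $\sigma\in\Sigma$ for which the monodromy matrix of (1) has an eigenvalue outside $\overline{\mathbb D}$. We denote by $r_{\rm d}$ the infimum of $\|\delta\|_\infty$ over all finite destabilizers, with $\inf\emptyset=\infty$.

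The decay constants may depend on $\delta$, and clearly $r_{\rm s}\le r_{\rm d}$.

To formulate the test, let $\psi$ be the filter $(\psi u)(t)=(u(t-L),\dots,u(t))$ and let $P_0:=\operatorname{diag}(r^2,-1)$. Let $(\mathcal A_i,\mathcal B_i,\mathcal C_i,\mathcal D_i)$ describe, in mode $i$, the system from $w$ to $y=(\psi z,\psi w)$. Its state $\chi$ consists of $x$ and the last $L$ values of $z$ and $w$. We seek real matrices $M\succ0$ and $X_{i_0\dots i_{\ell-1}}\succ0$ such that

$$
(\bullet)^T\operatorname{diag}\big(-X_{i_0\dots i_{\ell-1}},\,X_{i_1\dots i_\ell},\,P_0\otimes M\big)
\begin{pmatrix}I&0\\ \mathcal A_{i_0}&\mathcal B_{i_0}\\ \mathcal C_{i_0}&\mathcal D_{i_0}\end{pmatrix}\prec0 \tag{2}
$$

for all walks $(i_0,\dots,i_\ell)$. Let $r_{\rm LMI}$ be the supremum of all $r$ for which this is possible with some $L$ and $\ell$.

This is the discrete-time version of Theorem 6 of Holicki and Scherer (2022), combined with path-dependent certificates as in Lee and Dullerud (2006). Their terminal cost $P_0\otimes Y$ needs no separate variable here. The output of $\psi$ consists of its state and its input, so the increment of this cost can be absorbed into $P_0\otimes M$ and the cost itself into $X$.

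## 3. Main Result

Let $G_\sigma$ be the operator $w\mapsto z$ of the plant on $\ell_2^k$, and let $G=(G_\sigma)_{\sigma\in\Sigma}$. A *weight* is a finite positive semidefinite $k\times k$ matrix measure $\Omega$ on $\mathbb T$. It defines a seminorm on $\ell_1^k$ by

$$\|w\|_\Omega^2:=\int \hat w^*\,d\Omega\,\hat w .$$

A *scaling* is a weight with a continuous positive definite density. Its norm is equivalent to that of $\ell_2^k$. We define

$$
\mu(G):=\sup_{\delta,\ \sigma\text{ periodic}}\rho(\delta G_\sigma),\qquad
\bar\mu(G):=\inf_{\Omega\text{ scaling}}\ \sup_{\sigma\in\Sigma}\|G_\sigma\|_\Omega ,
$$

where $\delta$ ranges over the complex Laurent polynomials with $\|\delta\|_\infty\le1$. Each such $\delta$ is a contraction for every scaling, so $\mu(G)\le\bar\mu(G)$. Our central technical result is the reverse inequality.

**Theorem 2.** *If the graph is aperiodic, then $\mu(G)=\bar\mu(G)$.*

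The proof in the appendix has two parts. First, a single scalar filter can reproduce the spectral radius of any contractive coupling between several copies of the plant. This gives a scaling for each fixed period. These scalings may degenerate as the period grows, and the second part removes the degeneracy by an induction over invariant modules.

Both quantities have the expected meaning for (1).

**Lemma 3.** *For every strongly connected graph and every $r>0$:*

*(a) The LMIs (2) are feasible for some $L,\ell$ if and only if $r\bar\mu(G)<1$.*

*(b) If $r\bar\mu(G)<1$, then (1) is stable for all $\delta$ with $\|\delta\|_\infty\le r$.*

*(c) If $r\mu(G)>1$, then there is a finite destabilizer with $\|\delta\|_\infty\le r$.*

Hence $r_{\rm LMI}=1/\bar\mu(G)\le r_{\rm s}\le r_{\rm d}\le1/\mu(G)$, and Theorem 2 gives our main result.

**Theorem 4.** *Let the graph be aperiodic and the plant nominally stable. Then*

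$$r_{\rm LMI}=r_{\rm s}=r_{\rm d}.$$

*For every $r>0$ below this value, the LMIs (2) are feasible for some $L$ and $\ell$. For every $r$ above it, there is a finite destabilizer with $\|\delta\|_\infty\le r$.*

Thus no refinement of the multipliers or of the storage functions can improve the margin. Moreover, both alternatives have finite certificates. For rational data, one can enumerate rational solutions of (2) alongside finite destabilizers with rational coefficients. This determines $1/r_{\rm s}$ to any prescribed accuracy in finite time.

The theorem gives no useful bound on $L$, $\ell$, the period or the degree of $\delta$. It also does not decide stability at $r=r_{\rm s}$.

## 4. Variations

### 4.1 Quadratic Stability

For a memoryless plant $z(t)=D_{\sigma(t)}w(t)$ on any strongly connected graph,

$$
\bar\mu(G)=\inf_{M\succ0}\max_i\|M^{1/2}D_iM^{-1/2}\| . \tag{3}
$$

Constant scalings give "$\le$". For "$\ge$", test a scaling $\Omega$ with real impulses and take $M=\operatorname{Re}\Omega(\mathbb T)$. Theorem 4 therefore gives a dynamical meaning to common quadratic Lyapunov functions.

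**Corollary 5.** *For real square matrices $D_i$ on an aperiodic graph, the following are equivalent.*

*(i) Some $M\succ0$ satisfies $D_i^TMD_i\prec M$ for all $i$.*

*(ii) For some $r>1$, no recursion $w(t)=\sum_{s\ge1}\delta_sD_{\sigma(t-s)}w(t-s)$ with periodic $\sigma\in\Sigma$ and a real polynomial $\delta$ with $\delta(0)=0$, $\|\delta\|_\infty\le r$ has an exponentially growing solution.*

If only $\delta=r\zeta$ is admitted, the equivalence fails even for arbitrary switching (Ando and Shih, 1998).

### 4.2 Graphs That Are Not Aperiodic

**Theorem 6.** *Every strongly connected graph that is not aperiodic carries a memoryless plant with $r_{\rm s}=\infty$ and $r_{\rm LMI}<\infty$.*

**Proof.** Let $p\ge2$ be the greatest common divisor of the cycle lengths. The nodes have labels $c(i)\in\mathbb Z/p\mathbb Z$ that increase by one along each edge. Let $R$ be the planar rotation by $2\pi/p$. We use the classical nilpotent pencil (see Mathes et al., 1991)

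$$
aE_1+bE_2=\begin{pmatrix}0&a&0\\ b&0&a\\ 0&-b&0\end{pmatrix},\qquad (aE_1+bE_2)^3=0 .
$$

Put $D_i:=F_{c(i)}H_{c(i)}$, where

$$
F_c:=\begin{pmatrix}I\\ I_3\otimes R^c\end{pmatrix},\qquad
H_c:=\begin{pmatrix}E_1\otimes I&\ E_2\otimes R^{-c}\end{pmatrix}.
$$

Along any walk, $H\delta F=E_1\otimes\delta I+E_2\otimes\delta_R$, where $\delta_R$ is convolution with $(\delta_sR^{-s})_s$. Since $\delta I$ and $\delta_R$ commute, $(H\delta F)^3=0$ and hence $(\delta G_\sigma)^4=0$. Thus $I-\delta G_\sigma$ has a causal inverse bounded uniformly in $\sigma$. By the proof of Lemma 3(b), the loop is stable for every $\delta$.

On the other hand, $(H_{c+1}F_c)(H_cF_c)$ maps $e_2\otimes v$ to $e_2\otimes(R^{-1}-I)v$. The product of the $2p$ matrices $F_cH_c$ along $c=0,0,1,1,\dots,p-1,p-1$ therefore has spectral radius at least $(2\sin(\pi/p))^p$. By (3), $\bar\mu(G)^2\ge2\sin(\pi/p)>0$. ∎

### 4.3 Uncertainties in LMI Regions

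Let $\mathbf v\subset\mathbb C$ be compact, convex and symmetric about the real axis, with $0$ in its interior. Any bounded LMI region around the origin qualifies. Define $r_{\rm s}(\mathbf v)$ and $r_{\rm d}(\mathbf v)$ as before, with $\|\delta\|_\infty$ replaced by the least $r$ such that $\delta(\mathbb T)\subset r\mathbf v$.

**Theorem 7.** *If the graph is aperiodic, then $r_{\rm s}(\mathbf v)=r_{\rm d}(\mathbf v)$. Every smaller radius is certified by the LMIs (2) for an augmented plant.*

**Proof.** Let $r<r'<r_{\rm d}(\mathbf v)$. Take the normalized Riemann map from $\mathbb D$ onto the interior of $r'\mathbf v$, contract its argument slightly, and truncate its Taylor series. By Rouché's theorem this gives a real polynomial $f(s)=\sum_{j=1}^da_js^j$ that is injective on $\mathbb D$ and satisfies

$$r\mathbf v\subset f(\mathbb D),\qquad f((1+\varepsilon)\overline{\mathbb D})\subset r'\mathbf v$$

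for some $\varepsilon>0$. Define the plant

$$G^f_\sigma(w_1,\dots,w_d):=\Big(G_\sigma\sum_ja_jw_j,\ w_1,\dots,w_{d-1}\Big).$$

Closing it with $\delta'$ amounts to closing $G_\sigma$ with $f(\delta')$. Hence $G^f$ has no finite destabilizer of norm at most $1+\varepsilon$. By Theorem 4, its LMIs are feasible at radius one.

Now let $\delta(\mathbb T)\subset r\mathbf v$. Then $\delta(\overline{\mathbb D})\subset r\mathbf v$ by convexity, so $\delta':=f^{-1}\circ\delta$ is a causal contraction. By a Neumann series, $I-G^f_\sigma\delta'$ has a uniformly bounded causal inverse. Its upper left block is $(I-G_\sigma\delta)^{-1}$, and stability follows as in Lemma 3(b). ∎

## 5. Example

Take the plant of Theorem 6 with $p=2$ and the scalar $R=-1$. Its two modes are

$$
D_\pm=\begin{pmatrix}E_1&\pm E_2\\ \pm E_1&E_2\end{pmatrix}\in\mathbb R^{6\times6}.
$$

For $M=\operatorname{diag}(\varepsilon,1,2,2,1,\varepsilon)$ we have

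$$w^TD_\pm^TMD_\pm w=(2+\varepsilon)(w_2^2+w_5^2)+2(w_3\pm w_4)^2\le(2+\varepsilon)\,w^TMw.$$

Together with the lower bound from Theorem 6, this gives $\bar\mu(G)=\sqrt2$ on every graph in which both modes occur.

If the modes alternate strictly, no LTI uncertainty of any size destabilizes the loop. Now allow a mode to be repeated, with repetitions at least $n$ steps apart. The graph whose nodes record the mode and a counter has cycles of length two and of odd length. By Theorem 4, the margin drops from $\infty$ to $1/\sqrt2$, however large $n$ is.

Here a destabilizer can be checked by hand. Repeat a mode every $2T\ge n$ steps and take $\delta=r\zeta^T$. Along each residue class modulo $T$, the modes follow the pattern $+,+,-,-$. Since $(E_1-E_2)(E_1+E_2)e_2=-2e_2$, the loop has a solution that grows by the factor $2r^2$ every $2T$ steps.

## 6. Conclusion

For stable switched systems on aperiodic graphs and one repeated scalar LTI uncertainty, the dynamic S-procedure yields the true stability margin. Every larger bound is refuted by a finite impulse response filter and a periodic switching sequence. On all other strongly connected graphs the test can be infinitely conservative. The existence of finite destabilizers in continuous time, or for several uncertainty blocks, is not settled here.

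## Appendix A. Auxiliary Results and Proofs

In A.3 and A.4 the graph is aperiodic.

### A.1 Regular Families and Periodic Operators

Let $\mathcal O$ be the ring of exponentially decaying sequences, or equivalently of functions holomorphic near $\mathbb T$. Each nonzero element is a unit times a polynomial with all zeros on $\mathbb T$. Hence $\mathcal O$ is a principal ideal domain.

We prove Theorem 2 for all *regular* families. These are given by $(G_\sigma w)(t)=\sum_sh_{\sigma^s}(t-s)w(s)$, where, for some $K$ and $\lambda<1$,

$$
\|h_\sigma(t)\|\le K\lambda^{|t|},\qquad
\|h_\sigma(t)-h_{\sigma'}(t)\|\le K\lambda^{|t|+n}\ \text{ if }\sigma=\sigma'\text{ on }[-n,n]. \tag{4}
$$

Causality is not required. By taking geometric means, it suffices to check the second bound with $K\lambda^n$. The plant (1) is regular.

Multiplication from either side by a matrix $Q$ over $\mathcal O$ preserves regularity. For $GQ$, the impulse response is $\sum_sh_{\sigma^s}(t-s)Q(s)$, and one splits the sum at $|s|=n/2$.

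Division is also possible: if $\det Q\ne0$ in $\mathcal O$ and all columns of all $h_\sigma$ lie in $Q\mathcal O^k$, then $Q^{-1}G$ is regular. By Cramer's rule, this reduces to dividing by $1-\zeta/\zeta_0$ when all $\hat h_\sigma$ vanish at $\zeta_0\in\mathbb T$. The quotient is

$$\sum_{s\le t}\zeta_0^{s-t}h_\sigma(s)=-\sum_{s>t}\zeta_0^{s-t}h_\sigma(s),$$

which again satisfies (4).

Next, let $T$ be an operator on $\ell_2^k(\mathbb Z^d)$ with an exponentially decaying kernel that commutes with the translations in a lattice $\Lambda$ of finite index. For a character $u$ of $\Lambda$, let $T(u)$ be the matrix by which $T$ acts on the signals with $w(\cdot-a)=u(a)w$ for $a\in\Lambda$. Let $\tau(T)$ be the mean of the traces of the diagonal $k\times k$ blocks of $T$. Standard lifting shows that $T(u)$ is continuous in $u$ and

$$
\rho(T)=\max_u\rho(T(u)),\qquad \tau(T^n)=\frac1{[\mathbb Z^d:\Lambda]}\int\operatorname{tr}T(u)^n\,du , \tag{5}
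$$

with normalized Haar measure. In particular $|\tau(T^n)|\le k\rho(T)^n$. For matrices we also use $\rho(A)=\limsup_n|\operatorname{tr}A^n|^{1/n}$.

### A.2 A Construction on Dyadic Groups

Call $g:\mathbb F_2^d\to\mathbb R^m$ *separated* if each Walsh coefficient $\hat g(x)=\sum_\theta(-1)^{x\cdot\theta}g(\theta)$ has at most one nonzero entry.

**Lemma 8.** *Let $m\ge6$ be even. For every $O$ in a dense set of real orthogonal $m\times m$ matrices, there are $d$ and a separated $g$ whose nonzero values are, up to sign, the columns of $O$. All columns occur equally often and at least once.*

The density step is a variant of the universality of Hadamard and Toffoli gates (Shi, 2003). The partition into lines was suggested by the product tilings of Gruslys et al. (2019).

**Proof.** Let $\Gamma$ be the group generated by the signed permutation matrices and the involution

$$H=I_{m/2}\otimes\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

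*Density.* Let $P$ permute the coordinates $1,3,5$ cyclically. Then $\operatorname{tr}(PH)$ is an odd multiple of $1/\sqrt2$. This is not an algebraic integer, so $PH$ has infinite order. Hence the closure of $\Gamma$ has a nonzero Lie algebra, which is invariant under conjugation by signed permutations. Sign changes isolate one of the matrices $e_ie_j^T-e_je_i^T$, and permutations produce all others. Since $\Gamma$ also contains a reflection, it is dense.

*Construction for $O\in\Gamma$.* For $O=I$, choose distinct $a_1,\dots,a_m\in\mathbb F_2^m$. On $\mathbb F_2^m\times\mathbb F_2^m$, put $g(a_j,y)=(-1)^{y_j}e_j$ and $g=0$ elsewhere. Right multiplication of $O$ by a signed permutation requires no change of $g$. It remains to pass from $O$ to $OH$.

Identify the domain of $g$ with the additive group of the field $\mathbb F_q$, $q=2^d$. Let $\iota$ be an involution of $\mathbb F_q$ that fixes the zeros of $g$ and, for each $i$, exchanges the points where $g=\pm Oe_{2i-1}$ with those where $g=\pm Oe_{2i}$. For $\beta\in\{\mathrm{id},\iota\}$ and $s=(s_a)_{a\in\mathbb F_q}\in\mathbb F_q^q$ with $\prod_as_a=1$, define the affine line

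$$
l_{\beta,s}:\mathbb F_q\to\mathbb F_q^{\,q},\qquad l_{\beta,s}(\theta)=\big(s_a(\theta-\beta(a))\big)_{a\in\mathbb F_q}.
$$

For each fixed $\beta$, these lines partition the set of vectors with exactly one zero coordinate. Indeed, the position $a$ of the zero determines $\theta=\beta(a)$. The other coordinates then determine $s_b$ for $b\ne a$, and the product condition determines $s_a$.

Let $g_{\beta,s}$ equal $g\circ l_{\beta,s}^{-1}$ on the line and zero elsewhere. It is separated, because a character composed with an affine map is a character up to sign. Introduce one new variable $y_{\beta,s}\in\mathbb F_2$ per line and put

$$
g'(\xi,y):=\tfrac1{\sqrt2}\sum_{\beta,s}(-1)^{y_{\beta,s}}g_{\beta,s}(\xi).
$$

The summands have disjoint Walsh spectra, so $g'$ is separated. If $\xi$ has its only zero at $a$, then $g'(\xi,y)=(\pm g(a)\pm g(\iota a))/\sqrt2$, with all four sign patterns equally frequent in $y$. For all other $\xi$ we have $g'=0$. Each $a$ belongs to $(q-1)^{q-1}$ vectors $\xi$. Hence $g'$ has the required values for $OH$. ∎

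### A.3 Scalar Filters Reproduce Matrix Couplings

**Lemma 9.** *Let $G$ be regular and let $\sigma_1,\dots,\sigma_m\in\Sigma$ be $N$-periodic, with repetitions allowed. Let $G_j$ be the matrix of $G_{\sigma_j}$ on the $N$-periodic signals. Then every $U\in\mathbb C^{m\times m}$ with $\|U\|\le1$ satisfies*

$$
\rho\big((U\otimes I)\operatorname{diag}(G_1,\dots,G_m)\big)\le\mu(G). \tag{6}
$$

**Proof.** *Step 1: dyadic convolutions.* Suppose that the index set is $\mathbb F_2^d$ and that $U$ multiplies each character $x\mapsto(-1)^{x\cdot\theta}$ by a number $c_\theta$ with $|c_\theta|\le1$.

On $\ell_2^k(\mathbb Z\times\mathbb Z^d)$, let $\mathbf G$ act on the row $\mathbb Z\times\{x\}$ as $G_{\sigma_x}$, with $x$ read modulo 2. It commutes with $\Lambda=N\mathbb Z\times(2\mathbb Z)^d$. We claim that every finitely supported scalar convolution $\mathbf d$ on $\mathbb Z^{1+d}$ of norm at most one satisfies

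$$
|\tau((\mathbf d\mathbf G)^n)|\le k\,\mu(G)^n\qquad(n\ge1). \tag{7}
$$

For a large multiple $R$ of $2N$, the homomorphism $\kappa(t,x)=t+Rx_1+\dots+R^dx_d$ maps the box $[0,R)^{1+d}$ bijectively onto $[0,R^{1+d})$. By aperiodicity there is an $R^{1+d}$-periodic $\sigma\in\Sigma$ with $\sigma(\kappa(t,x))=\sigma_x(t)$ for all points of the box with $t<R-n_0$. The scalar filter $\delta(\zeta)=\mathbf d(\zeta,\zeta^R,\dots,\zeta^{R^d})$ has norm at most one. So (5) gives $|\tau((\delta G_\sigma)^n)|\le k\mu(G)^n$.

It remains to show that $\tau((\delta G_\sigma)^n)\to\tau((\mathbf d\mathbf G)^n)$ as $R\to\infty$, with $n$ fixed. By (4), $G$ is a limit in operator norm, uniformly in $\sigma$, of families whose impulse responses have bounded support and depend on finitely many modes. Since $|\tau(T)|\le k\|T\|$, it suffices to prove convergence for those.

Expand a diagonal block of the $n$-th power as a sum over closed paths. Paths starting farther than a fixed distance from the boundary of the box stay in the part where $\kappa$ is injective and the modes agree. There the diagonal blocks of the two powers coincide. The remaining points form a vanishing fraction of the box, and (7) follows.

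Now choose $\mathbf d$ to act only in the $x$-directions, with frequency response

$$\sum_\theta c_\theta\prod_{i=1}^d\frac{1+(-1)^{\theta_i}\cos\omega_i}2 .$$

This is a convex combination of the $c_\theta$, and it equals $c_\theta$ at $\omega=\pi\theta$. For $T=\mathbf d\mathbf G$, the matrix $T(1)$ is therefore the one in (6).

Multiply $\mathbf d$ by a contractive convolution $b$ with finite support in $\Lambda$. This multiplies $T(u)$ by the scalar $b(u)$, so (5) and (7) give

$$\Big|\int b(u)^n\operatorname{tr}T(u)^n\,du\Big|\le kN2^d\mu(G)^n.$$

By Fejér approximation this holds for all measurable $b$ with $|b|\le1$. Choosing the phase of $b$ separately for each $n$, we obtain $\int|\operatorname{tr}T(u)^n|\,du\le kN2^d\mu(G)^n$. For $\gamma>\mu(G)$, the series $\sum_n\gamma^{-n}|\operatorname{tr}T(u)^n|$ thus converges almost everywhere. Hence $\rho(T(u))\le\gamma$ almost everywhere, and by continuity at $u=1$.

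*Step 2: symmetric unitary $U$, with even $m\ge6$.* The real and imaginary parts of $U$ commute, so $U=O\operatorname{diag}(c_i)O^T$ with $O$ real orthogonal. By continuity of $\rho$, we may assume that $O$ admits a function $g$ as in Lemma 8.

Choose indices with $\hat g(x)\in\mathbb Re_{j(x)}$ and $g(\theta)\in\mathbb R\,Oe_{i(\theta)}$. Define $Jv:=(\hat g(x)^Tv)_x$. The Walsh transform of $Jv$ is $2^d(g(\theta)^Tv)_\theta$, so $J$ is injective. If $\tilde U$ is the dyadic convolution with eigenvalues $c_{i(\theta)}$, then

$$
\tilde UJ=JU,\qquad \operatorname{diag}(G_{j(x)})_x\,(J\otimes I)=(J\otimes I)\operatorname{diag}(G_j)_j .
$$

Thus the matrix in (6) is the restriction of a matrix from Step 1 to an invariant subspace.

*Step 3: general $U$.* Let $U$ be unitary. After padding with an identity block we may assume $m\ge3$. For the projection $\Pi=\frac12\left(\begin{smallmatrix}1&i\\-i&1\end{smallmatrix}\right)$, the matrix $U\otimes\Pi+U^T\otimes\bar\Pi$ is symmetric and unitary. Apply Step 2 with each $G_j$ listed twice, and restrict to the range of $\Pi$. This gives (6).

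Finally, a contraction has the form $U_1\operatorname{diag}(s_i)U_2$ with unitary $U_1,U_2$ and $|s_i|\le1$. The trace of the $n$-th power of the matrix in (6) is a polynomial in $s$. It is bounded by $mkN\mu(G)^n$ on $\mathbb T^m$, hence on the polydisk. This proves (6). ∎

### A.4 Proof of Theorem 2

Choose a stochastic matrix $P$ whose positive entries correspond exactly to the edges. Let $\mathbb E$ denote expectation for the associated stationary Markov chain on $\Sigma$. For a regular family $G$, let $\bar G$ be convolution with $\mathbb Eh_\sigma$. Put $\tilde G_\sigma:=G_\sigma-\bar G$, with impulse response $\tilde h_\sigma$.

**Lemma 10.** *Let $G$ be regular. Then $\bar\mu(\bar G)\le\mu(G)$. Moreover, for every $\gamma>\mu(G)$ there is a nonzero weight $\Omega$ with*

$$
\|G_\sigma w\|_\Omega\le\gamma\|w\|_\Omega\qquad(\sigma\in\Sigma,\ w\in\ell_1^k). \tag{8}
$$

**Proof.** Fix $N\ge n_0$, and let $G_j$ run through the matrices of all $N$-periodic walks on the $N$-periodic signals. Suppose that no $M\succ0$ satisfies $G_j^*MG_j\prec\gamma^2M$ for all $j$. The theorem of alternatives for LMIs then gives $W_j\succeq0$, not all zero, with $\sum_jG_jW_jG_j^*\succeq\gamma^2\sum_jW_j$.

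After repeating indices we may assume $W_j=w_jw_j^*$. The inequality then yields a contraction $U$ with $\gamma w_i=\sum_jU_{ij}G_jw_j$. This contradicts Lemma 9, so $M$ exists.

The set of the $G_j$ is invariant under conjugation by the cyclic shift. By averaging we may therefore take $M$ shift-invariant. It then corresponds to a weight $\Omega_N$ on the $N$-th roots of unity, which we normalize by $\operatorname{tr}\Omega_N(\mathbb T)=1$. Periodization of $w$ commutes with $G_\sigma$ for $N$-periodic $\sigma$, so (8) holds for $\Omega_N$ and these $\sigma$.

Let $\Omega$ be a weak* limit of the $\Omega_N$ along a subsequence. It has total trace one. By aperiodicity, every $\sigma\in\Sigma$ is a pointwise limit of $N$-periodic walks $\sigma_N$, and $G_{\sigma_N}w\to G_\sigma w$ in $\ell_1^k$. This proves (8).

For the first claim, give each $N$-periodic walk the probability $\prod_{t=0}^{N-1}P_{\sigma(t)\sigma(t+1)}/\operatorname{tr}P^N$. These shift-invariant distributions converge weakly to the Markov chain. The corresponding means of $G_\sigma$ are convolutions whose frequency responses converge uniformly to $\bar G(\zeta)$. Each mean has $M$-norm at most $\gamma$, so its frequency response has spectral radius at most $\gamma$ at the $N$-th roots of unity.

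Consequently $\rho(\bar G(\zeta))\le\mu(G)$ on $\mathbb T$. For every $\gamma>\mu(G)$, the density $\sum_{n\ge0}\gamma^{-2n}(\bar G^n)^*\bar G^n$ is then a scaling in which $\bar G$ has norm at most $\gamma$. ∎

The weight in (8) may be singular and need not be bounded below. The next lemma repairs this if its null space is trivial.

**Lemma 11.** *Let $G$ be regular and $\gamma>\mu(G)$. Suppose that (8) holds and that $\|v\|_\Omega>0$ for all nonzero $v\in\mathcal O^k$. Then $\bar\mu(G)\le\gamma$.*

**Proof.** All inputs $w$ below are finitely supported.

*Step 1.* We show that for every $\varepsilon>0$ there is a $c_\varepsilon$ with

$$
\|\tilde G_\sigma w\|_2\le\varepsilon\|w\|_2+c_\varepsilon\|w\|_\Omega\qquad\text{for all }\sigma,w. \tag{9}
$$

Otherwise there are $w_n$ with $\|w_n\|_2=1$, $\|w_n\|_\Omega\to0$ and $\sup_\sigma\|\tilde G_\sigma w_n\|_2\ge\varepsilon$. Put $y_n=\tilde G_\sigma w_n$ and $F_n=\mathbb E\,\hat y_n\hat y_n^*$ on $\mathbb T$.

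The chain mixes exponentially and $\mathbb E\tilde h_\sigma=0$. By (4), there are therefore $c$ and $\lambda_1<1$ such that, for all matrices $Z$,

$$
\big\|\mathbb E\,\tilde h_{\sigma^s}(t-s)\,Z\,\tilde h_{\sigma^{s'}}(t'-s')^*\big\|\le c\,\lambda_1^{|t-s|+|s-s'|+|s'-t'|}\|Z\| .
$$

To see this, approximate the two factors by functions of the modes within distance $|s-s'|/3$ of $s$ and $s'$, respectively.

Insert $Z=w_n(s)w_n(s')^*$ and sum over $s,s',t'$ with $t-t'=j$ fixed. The exponent is at least $|j|$, so the $j$-th Fourier coefficient of $F_n$ is $O(\lambda_1^{|j|/2})$, uniformly in $n$. A subsequence of $F_n$ thus converges uniformly to some $F\in\mathcal O^{k\times k}$ with $F\succeq0$ on $\mathbb T$. Moreover,

$$
\int\operatorname{tr}(F_n\,d\Omega)=\mathbb E\|\tilde G_\sigma w_n\|_\Omega^2\le\mathbb E\|G_\sigma w_n\|_\Omega^2\le\gamma^2\|w_n\|_\Omega^2\to0 .
$$

Each column $v$ of $F$ satisfies $vv^*\preceq\|F\|_\infty F$, and hence $\|v\|_\Omega=0$. By assumption $F=0$, so $\mathbb E\|y_n\|_2^2\to0$ along the subsequence.

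To pass from the mean to the supremum, let $(H^R_\sigma w)(t)$ be the conditional expectation of $(\tilde G_{\sigma'}w)(t)$ given $\sigma'=\sigma$ on $[t-R,t+R]$. These events have probability at least some $p_R>0$. By Jensen's inequality,

$$\sup_\sigma\|H^R_\sigma w_n\|_2^2\le p_R^{-1}\,\mathbb E\|y_n\|_2^2\to0.$$

By (4), $\sup_\sigma\|H^R_\sigma-\tilde G_\sigma\|<\varepsilon/2$ for large $R$. This contradiction proves (9).

*Step 2.* By Lemma 10 there is a scaling $\bar\Omega$ with $\|\bar G\|_{\bar\Omega}\le\gamma$. By (9), for every $\varepsilon>0$ there is a $c$ with

$$\|G_\sigma w\|_{\bar\Omega}\le(\gamma+\varepsilon)\|w\|_{\bar\Omega}+c\|w\|_\Omega.$$

For small $\eta>0$, the weight $\Omega':=\Omega+\eta^2\bar\Omega$ thus satisfies (8) with $\gamma+2\varepsilon$. It also satisfies $c_1\|w\|_2\le\|w\|_{\Omega'}\le c_2\|w\|_1$ with $c_1>0$.

*Step 3.* Let $1_s$ be multiplication by the indicator of $[s,s+R)$, and define

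$$\|w\|_{\Omega_R}^2:=\frac1R\sum_s\|1_sw\|_{\Omega'}^2 .$$

The density of $\Omega_R$ is a Fejér mean of $\Omega'$, and $\|w\|_{\Omega_R}\ge c_1\|w\|_2$. So $\Omega_R$ is a scaling. We have

$$
\|(1_sG_\sigma-G_\sigma1_s)w\|_1\le\sum_ta(t-s)|w(t)|,\qquad a(t):=\sum_jK\lambda^{|j|}\,|1_0(t+j)-1_0(t)| ,
$$

and $\|a\|_1\le2K\sum_j|j|\lambda^{|j|}$ independently of $R$. Young's inequality gives

$$\|G_\sigma w\|_{\Omega_R}\le\big(\gamma+2\varepsilon+O(R^{-1/2})\big)\|w\|_{\Omega_R}.$$

Letting $R\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

The final induction parallels the reduction to irreducible matrix sets in proofs of the Berger–Wang theorem (Elsner, 1995). Submodules of $\mathcal O^k$ replace subspaces, and proper submodules of full rank need an extra argument.

**Proof of Theorem 2.** We show $\bar\mu(G)\le\mu(G)$ for regular $G$ by induction on $k$, using two observations.

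First, let a family be block upper triangular. Then $\mu$ is the maximum of its values on the diagonal blocks, by (5). Also $\bar\mu$ is at most the corresponding maximum, as the scalings $\operatorname{diag}(\eta^2\Omega_1,\Omega_2)$ with small $\eta$ show.

Second, suppose $GQ=QG'$ for regular $G'$ and a matrix $Q$ over $\mathcal O$ with $\det Q\ne0$. Then $\mu(G')=\mu(G)$, because $(\delta G_\sigma)(u)$ and $(\delta G'_\sigma)(u)$ are similar for all but finitely many $u$.

Call a submodule $\mathcal N\subset\mathcal O^k$ *invariant* if $G_\sigma\mathcal N\subset\mathcal N$ for all $\sigma$. By the Smith normal form,

$$\mathcal N=V\operatorname{diag}(p_1,\dots,p_j,0,\dots,0)\,\mathcal O^k,$$

where $V$ is invertible over $\mathcal O$, the $p_i$ are nonzero polynomials with all zeros on $\mathbb T$, and $j$ is the rank.

*Case 1: some invariant submodule has rank $0<j<k$.* Its closure $V(\ell_2^j\oplus0)$ is invariant, so $V^{-1}GV$ is block triangular. Conjugation by $V$ changes neither $\mu$ nor $\bar\mu$, and the induction hypothesis applies.

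*Case 2: every nonzero invariant submodule has rank $k$.* This includes $k=1$. We claim that every such submodule $\mathcal N$ contains all columns of all $\tilde h_\sigma$.

Put $p=p_1\cdots p_k$, so that $p\,\mathcal O^k\subset\mathcal N$. Let $\alpha$ be a linear functional vanishing on $\mathcal N$. It is a combination of values and derivatives at the zeros of $p$. Hence $\alpha(v)=\sum_ta(t)^Tv(t)$ with a polynomially bounded sequence $a$.

For $n\in\mathbb Z$, let $q_n$ be the Hermite interpolant of $\zeta^{-n}$ at the zeros of $p$. Its degree is bounded and its coefficients grow polynomially in $|n|$. For an impulse $e$ at time zero we have $e-\zeta^nq_ne\in\mathcal N$. Invariance gives

$$\alpha(G_\sigma e)=\alpha(G_\sigma\zeta^nq_ne)\qquad\text{for all }n.$$

If $\sigma$ and $\sigma'$ agree in the far future, letting $n\to\infty$ and using (4) shows $\alpha(G_\sigma e)=\alpha(G_{\sigma'}e)$. The same holds if they agree in the far past. By aperiodicity, the far past of any walk can be joined to the far future of any other. So $\alpha(G_\sigma e)$ does not depend on $\sigma$, which means $\alpha(\tilde h_\sigma e)=0$. This proves the claim.

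If $\tilde G=0$, Lemma 10 finishes the proof. Otherwise, by the claim, the intersection of all nonzero invariant submodules is nonzero. It is invariant, so it equals $Q\mathcal O^k$ with $\det Q\ne0$. By A.1, the families

$$G':=Q^{-1}GQ,\qquad \Theta:=Q^{-1}\tilde G$$

are regular. By minimality of $Q\mathcal O^k$, the only invariant submodules of $G'$ are $0$ and $\mathcal O^k$.

Apply Lemma 10 to $G'$ with any $\gamma>\mu(G')$. The null space of $\|\cdot\|_\Omega$ in $\mathcal O^k$ is an invariant submodule, and it is proper since $\Omega\ne0$. So it is zero, and Lemma 11 gives $\bar\mu(G')\le\mu(G')=\mu(G)$.

Finally, with $S:=(Q\ \ I)$,

$$
G_\sigma S=S\begin{pmatrix}G'_\sigma&\Theta_\sigma\\0&\bar G\end{pmatrix}.
$$

By Lemma 10 and the first observation, for every $\gamma>\mu(G)$ the triangular family has norm at most $\gamma$ in some scaling with density $\Omega_1$. The quotient norm $\min\{\|v\|_{\Omega_1}:Sv=w\}$ is the norm of the scaling with density $(\hat S\Omega_1^{-1}\hat S^*)^{-1}$. In this norm every $G_\sigma$ has gain at most $\gamma$. ∎

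### A.5 Proof of Lemma 3

(a) Sum (2) along a trajectory with finitely supported $w$. This gives $r^2\|G_\sigma w\|_\Omega^2\le\|w\|_\Omega^2-\varepsilon\|w\|_2^2$ for some $\varepsilon>0$ and the scaling with density $\hat\psi^*M\hat\psi$. Hence $r\bar\mu(G)<1$.

Conversely, let $r\sup_\sigma\|G_\sigma\|_\Omega<1$. Replacing $\|w\|_\Omega^2$ by $\|w\|_\Omega^2+\|\bar w\|_\Omega^2$ and approximating uniformly, we may assume that the density is a real Laurent polynomial. By the matrix Fejér–Riesz theorem it equals $\hat\phi^*\hat\phi$, with a real matrix polynomial $\hat\phi$ invertible on $\overline{\mathbb D}$. Write $\phi=\Phi\psi$ with a constant matrix $\Phi$ and $L$ large enough.

Use $v=\phi w$ as the input of the augmented system. This system is uniformly exponentially stable, and its gain from $v$ to $r\phi z$ is less than one. For small $\varepsilon>0$, the output $(r\phi z,\varepsilon\chi)$ on $t\ge0$ therefore equals $T_\sigma v+R_\sigma\chi(0)$ with $\|T_\sigma\|^2\le1-2\varepsilon^2$. The supremum over $v$ of $\|T_\sigma v+R_\sigma\chi\|^2-(1-\varepsilon^2)\|v\|^2$ is $\chi^TX(\sigma)\chi$, where

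$$
X(\sigma)=R_\sigma^*\Big(I-\frac{T_\sigma T_\sigma^*}{1-\varepsilon^2}\Big)^{-1}R_\sigma\succeq\varepsilon^2I .
$$

With $\chi_+$ denoting the next state, dynamic programming gives

$$
\chi_+^TX(\sigma^1)\chi_+-\chi^TX(\sigma)\chi+y^T(P_0\otimes\Phi^T\Phi)y\le-\varepsilon^2(|\chi|^2+|v|^2).
$$

The matrix $X(\sigma)$ depends only on $\sigma(0),\sigma(1),\dots$. It is continuous in $\sigma$, since $T_\sigma$, $T_\sigma^*$ and $R_\sigma$ are strongly continuous and the Neumann series converges uniformly. By compactness, it is a uniform limit of functions of $\sigma(0),\dots,\sigma(\ell-1)$. For large $\ell$ and small $\eta>0$, these functions and $M=\Phi^T\Phi+\eta I$ satisfy (2).

(b) The series $\sum_n(\delta G_\sigma)^n$ converges uniformly in $\sigma$. Hence $I-\delta G_\sigma$ has a uniformly bounded causal inverse, and in particular the loop is well-posed. Initial states enter the loop as exponentially decaying additive signals. The closed-loop state $\xi$ therefore satisfies $\sum_{t\ge0}|\xi(t)|^2\le c|\xi(0)|^2$ for all $\sigma$. Applied from each starting time, this shows that the tail sums decrease geometrically.

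(c) There are an $N$-periodic $\sigma$, a Laurent polynomial $\delta'$ with $\|\delta'\|_\infty\le r$ and a point $u_0\in\mathbb T$ such that $\rho((\delta'G_\sigma)(u_0))>1$. Here $u$ labels the signals with $w(t-N)=u\,w(t)$. By continuity we may take $u_0$ to be a nonreal root of unity.

This matrix depends on $\delta'$ only through its values on the set $\{\zeta:\zeta^N=u_0\}$, which is disjoint from its complex conjugate. Extend these values to a continuous conjugate-symmetric function on $\mathbb T$ bounded by $r$. Take a Fejér mean of high order and multiply it by a large power of $\zeta^N$. We obtain a real polynomial $\delta''$ with $\delta''(0)=0$ and $\|\delta''\|_\infty\le r$ such that $F(u):=(\delta''G_\sigma)(u)$ satisfies $\rho(F(u_0))>1$.

By causality and nominal stability, $F$ extends holomorphically to a neighborhood of $\overline{\mathbb D}$. As $j\to\infty$ through multiples of the order of $u_0$,

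$$
\det\big(I-u^jF(u)\big)\Big|_{u=u_0e^{s/j}}\longrightarrow\det\big(I-e^sF(u_0)\big)
$$

locally uniformly in $s$. The limit is not identically zero and has a zero with $\operatorname{Re}s<0$. By Hurwitz's theorem, $I-u^jF(u)$ is singular for some $j$ and some $u$ with $0<|u|<1$.

For $\delta:=\zeta^{Nj}\delta''$ there is thus a nonzero solution of $w=\delta G_\sigma w$ with $w(t+N)=u^{-1}w(t)$. Since $\delta$ is strictly causal, $w$ is a linear function of the closed-loop state, so this state is nonzero. Hence $u^{-1}$ is an eigenvalue of the monodromy matrix, and $(\delta,\sigma)$ is a finite destabilizer. ∎
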